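\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A Short Proof of the Max-Plus Representation for the Time-Varying Differential Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande expressed the max-plus fundamental solution of the time-varying differential Riccati equation (DRE) through one particular solution of a bivariate DRE. This paper proves his theorem from a single completion of squares, read as a function of the auxiliary parameter. The candidate control reaches the prescribed end point because two quadratics in that parameter have a common minimizer. No transition matrix, Gramian criterion, minimum energy theorem or duality theorem is used.

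This paper also derives from the same identity the formulae which propagate an arbitrary solution of the DRE, including the invertibility of the matrices involved.
\end{abstract}

\section{Introduction}

A fundamental solution of the differential Riccati equation (DRE) is computed once and then gives the solution for every boundary condition by matrix algebra.

The classical example is the transition matrix of the Hamiltonian system, used by Davison and Maki \cite{DM}. Max-plus analysis supplies others. Fleming and McEneaney \cite{FM} took the optimal payoff between two given states as a max-plus kernel, and McEneaney \cite{McE} built a fundamental solution of the time-invariant DRE by semiconvex duality. Deshpande \cite{Des} computed the two-point kernel for time-varying coefficients and used it to solve the DRE. This is the main result of \cite{Des}, stated there as Theorem 3.2 and Corollary 4.1.

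The aim here is a simpler proof of that result. An upper bound for the kernel comes at once from completing a square. The work lies in producing a control which attains the bound \emph{and} ends at the prescribed state, and in showing that a certain matrix is invertible. The closest earlier proofs do this as follows.

\begin{enumerate}
\item Deshpande \cite[Lemmas A.1--A.4]{Des} proves a verification theorem and identifies the closed-loop transition matrix. He locates the end point by variation of constants. Invertibility comes from the invariance of controllability under feedback and the Gramian criterion.

\item The textbook route, found in Brockett \cite{Bro} and followed by Teter, Wang, Shivakumar and Halder \cite[Section IV-A]{TWSH}, is the shortest one known to us. It completes the square and changes the control variable to obtain a minimum energy problem. It then needs the minimum energy theorem (variation of constants and an orthogonality argument), feedback invariance and the Gramian criterion. To reach Deshpande's statement, the transition matrix and the Gramian must still be expressed through the bivariate DRE.

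\item For constant coefficients, Dower and Zhang \cite[Theorem 3.6]{DZ} obtain the kernel by inverting the semiconvex transform, which rests on Legendre--Fenchel duality. Its finiteness and quadratic form take two further arguments \cite[Lemma 3.9, Theorem 3.10]{DZ}.
\end{enumerate}

The proof below keeps the completion of squares and needs none of the other steps. The square depends on a parameter $z$. We pick the $z$ which gives the best upper bound and run the corresponding feedback, without computing its trajectory. The square vanishes, so this $z$ also gives the best bound for the end point actually reached. A given $z$ can be best for only one end point, so the target is met. Invertibility follows from the same bound, because a quadratic which is bounded below has a critical point. The only background needed is calculus, existence and uniqueness for ODEs, and diagonalization of symmetric matrices.

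The ingredients are old, and the contribution is only this way of combining them. The three coupled equations, with $z$ as a multiplier for the terminal constraint, are those of the sweep method in Bryson and Ho \cite{BH}. That the $z$-gradient of a complete integral is constant along extremals is Jacobi's theorem \cite{Arn}. Differentiating an inequality where it is tight, in order to identify a point, is the envelope argument familiar from optimal transport \cite{GM}. The first part of Theorem \ref{thm:main} does not assume controllability. For constant coefficients this is also true of \cite[Theorem 3.6]{DZ}, and a single reachable target is treated in \cite{YZX}.

\section{Optimal control problem}

Fix times $t_1<t_2\le T$. We study symmetric $n\times n$ solutions of the DRE
\begin{equation}\label{eq:dre}
-\dot p_t=A(t)'p_t+p_tA(t)+C(t)+p_t\Sigma(t)p_t ,
\end{equation}
where $C(t)$ is symmetric, $\Sigma(t)=\sigma(t)\sigma(t)'$ and $\sigma(t)$ is $n\times m$. Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere. The standing assumption is the following.
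\begin{equation}\label{eq:assm}
\begin{minipage}{0.85\linewidth}
On $[t_1,T]$ the coefficients $A,C,\Sigma$ are piecewise continuous and bounded, $\sigma$ is measurable, and \eqref{eq:dre} has a symmetric solution $P_t$.
\end{minipage}
\end{equation}
No sign condition is imposed on $C$ or $P$. Given any invertible $S_T$ and any symmetric $Q_T$, a linear equation and a quadrature extend $P$ to a solution on $[t_1,T]$ of the bivariate DRE
\begin{equation}\label{eq:bidre}
\begin{aligned}
-\dot P&=A'P+PA+C+P\Sigma P,\\
-\dot S&=(A+\Sigma P)'S,\\
-\dot Q&=S'\Sigma S .
\end{aligned}
\end{equation}
Set
\begin{equation}\label{eq:V}
V_t^z(x)\doteq\half x'P_tx+x'S_tz+\half z'Q_tz .
\end{equation}
In \cite{Des}, $V$ is introduced as a value function. Remark \ref{rem:value} shows that the two definitions agree.

The dynamics and the payoff are
\begin{gather}
\dot\xi_s=A(s)\xi_s+\sigma(s)u_s,\qquad \xi_{t_1}=x,\qquad u\in L_2(t_1,t_2), \label{eq:dyn}\\
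J(x,u)\doteq\int_{t_1}^{t_2}\left(\half\xi_s'C(s)\xi_s-\half|u_s|^2\right)ds . \label{eq:J}
\end{gather}
Let $\cU(x,y)$ be the set of controls for which $\xi_{t_2}=y$. The system is \emph{controllable on $[t_1,t_2]$} if $\cU(x,y)\ne\emptyset$ for all $x,y\in\real^n$.

We write $P_i,S_i,Q_i$ for the values at $t_i$, and put $W\doteq Q_1-Q_2$. The central object is the following quadratic in $z$:
\begin{equation}\label{eq:G}
\begin{aligned}
G_{x,y}(z)&\doteq V_{t_1}^z(x)-V_{t_2}^z(y)\\
&=\half z'Wz+z'(S_1'x-S_2'y)+\half x'P_1x-\half y'P_2y .
\end{aligned}
\end{equation}

Two standard facts will be used. Each takes a few lines, which are given in the appendix.

\begin{lemma}\label{lem:square}
Assume \eqref{eq:assm}. Then $S_t$ is invertible for every $t\in[t_1,T]$. If $u\in\cU(x,y)$ has trajectory $\xi$, then for every $z\in\real^n$,
\begin{equation}\label{eq:square}
G_{x,y}(z)=J(x,u)+\half\int_{t_1}^{t_2}\bigl|u_s-\sigma(s)'(P_s\xi_s+S_sz)\bigr|^2\,ds .
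\end{equation}
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $M$ be symmetric. If $\half z'Mz+b'z+c$ is bounded below on $\real^n$, then $M\succeq0$ and the minimum is attained, necessarily at a solution of $Mz+b=0$.
\end{lemma}

\section{Max-Plus Fundamental Solution}

The max-plus kernel of \cite{FM} is
\begin{equation}\label{eq:I}
I(x,y)=I_{t_1}^{t_2}(x,y)\doteq\sup_{u\in\cU(x,y)}J(x,u),\qquad \sup\emptyset=-\infty .
\end{equation}
Sorting the controls by their end points gives, for any $\psi:\real^n\to\real$,
\begin{equation}\label{eq:kernelop}
\sup_{u\in L_2(t_1,t_2)}\bigl[J(x,u)+\psi(\xi_{t_2})\bigr]=\sup_{y\in\real^n}\bigl[I(x,y)+\psi(y)\bigr].
\end{equation}
With $\sup$ as addition and $+$ as multiplication, the right side is an integral operator applied to $\psi$. In this sense $I$ is a fundamental solution.

\subsection{Identifying the kernel}

Part (b) of the next theorem is \cite[Theorem 3.2]{Des}.

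\begin{theorem}\label{thm:main}
Assume \eqref{eq:assm}.
\begin{enumerate}
\item[(a)] For all $x,y\in\real^n$, with the value $-\infty$ allowed,
\begin{equation}\label{eq:inf}
I(x,y)=\inf_{z\in\real^n}\bigl[V_{t_1}^z(x)-V_{t_2}^z(y)\bigr].
\end{equation}
\item[(b)] If the system is controllable on $[t_1,t_2]$, then $W=Q_1-Q_2\succ0$, the infimum in \eqref{eq:inf} is attained at $\hat z=W^{-1}(S_2'y-S_1'x)$, and
\begin{equation}\label{eq:form}
\begin{aligned}
I(x,y)&=\half x'I_{11}x+x'I_{12}y+\half y'I_{22}y,\qquad\text{where}\\
I_{11}&=P_1-S_1W^{-1}S_1',\\
I_{12}&=S_1W^{-1}S_2',\\
I_{22}&=-P_2-S_2W^{-1}S_2' .
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:square}, $I(x,y)\le\inf G_{x,y}$. If the infimum is $-\infty$, we are done. Otherwise $G_{x,y}$ has a minimizer $\hat z$, by Lemma \ref{lem:quad}. Start at $x$ and apply the feedback
\begin{equation}\label{eq:feedback}
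\hat u_s=\sigma(s)'(P_s\hat\xi_s+S_s\hat z).
\end{equation}
The closed loop is a linear ODE, so this defines a bounded control on $[t_1,t_2]$. Call its end point $\hat y$.

Now hold $\hat u$ and $\hat\xi$ fixed, and let $z$ vary in \eqref{eq:square}. This gives $G_{x,\hat y}(z)\ge J(x,\hat u)$ for all $z$, with equality at $\hat z$. Thus $\hat z$ minimizes both $G_{x,y}$ and $G_{x,\hat y}$, and by \eqref{eq:G},
\begin{equation}\label{eq:key}
0=\nabla G_{x,y}(\hat z)-\nabla G_{x,\hat y}(\hat z)=S_2'(\hat y-y).
\end{equation}
As $S_2$ is invertible, $\hat y=y$. Therefore $I(x,y)\ge J(x,\hat u)=G_{x,y}(\hat z)$, which proves \eqref{eq:inf}.

(b) Every $\cU(0,y)$ is nonempty, so every $G_{0,y}$ is bounded below by \eqref{eq:square}. By Lemma \ref{lem:quad}, $W\succeq0$ and $Wz=S_2'y$ is solvable for every $y$. So $W$ is onto, and hence $W\succ0$. The minimizer of \eqref{eq:G} is then the stated $\hat z$, and the minimum is
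\[
\half x'P_1x-\half y'P_2y-\half(S_2'y-S_1'x)'W^{-1}(S_2'y-S_1'x).
\]
This is \eqref{eq:form}.
\end{proof}

\begin{remark}\label{rem:value}
The facts which precede the theorem in \cite[Theorem 2.1]{Des} are by-products here. Indeed, \eqref{eq:square} says that
\[
J(x,u)+V_{t_2}^z(\xi_{t_2})\le V_{t_1}^z(x),
\]
with equality for the feedback $u=\sigma'(P\xi+Sz)$. Taking $t_2=T$ shows that $V^z$ is the value function for the terminal payoff $V_T^z$. Along that feedback, $z$ minimizes $G_{x,\xi_{t_2}}$. The vanishing of the gradient is the conservation law $S_1'\xi_{t_1}+Q_1z=S_2'\xi_{t_2}+Q_2z$.
\end{remark}

\section{Solving the DRE}

We now pass from the particular solution $P$ to a general one, which gives \cite[Corollary 4.1]{Des}. Write $\one$ for the identity matrix. For a symmetric matrix $\bar p_2$, define $E$ by $\bar p_2=P_2+S_2ES_2'$. In the controllable case, \eqref{eq:form} gives
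\begin{equation}\label{eq:E}
\bar p_2+I_{22}=S_2(E-W^{-1})S_2'=-S_2W^{-1}(\one-WE)S_2' .
\end{equation}

\begin{corollary}\label{cor:dre}
Assume \eqref{eq:assm} and controllability on $[t_1,t_2]$. Let $\bar p$ be a symmetric solution of \eqref{eq:dre} on $[t_1,t_2]$, with values $\bar p_i$ at $t_i$. Then $\bar p_2+I_{22}\prec0$ and
\begin{align}
\bar p_1&=I_{11}-I_{12}(\bar p_2+I_{22})^{-1}I_{12}' \label{eq:prop1}\\
&=P_1+S_1E(\one-WE)^{-1}S_1' . \label{eq:prop2}
\end{align}
If $\bar p_2-P_2$ is invertible, then also
\begin{equation}\label{eq:prop3}
\bar p_1=P_1-S_1\bigl(W-S_2'(\bar p_2-P_2)^{-1}S_2\bigr)^{-1}S_1' .
\end{equation}
\end{corollary}

\begin{proof}
Apply \eqref{eq:square} with $\bar p$ in place of $P$, with $T=t_2$ and $z=0$. The square vanishes under the feedback $u=\sigma'\bar p\,\xi$. Together with \eqref{eq:kernelop}, this yields
\[
\half x'\bar p_1x=\sup_u\bigl[J(x,u)+\half\xi_{t_2}'\bar p_2\xi_{t_2}\bigr]
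=\sup_y\bigl[I(x,y)+\half y'\bar p_2y\bigr].
\]
The last bracket is therefore a quadratic in $y$ which is bounded above. By Lemma \ref{lem:quad}, $\bar p_2+I_{22}\preceq0$, and for every $x$ there is a maximizer, which solves $(\bar p_2+I_{22})y=-I_{12}'x$. Since $I_{12}$ is invertible, $\bar p_2+I_{22}$ is onto and so negative definite. Inserting the maximizer gives \eqref{eq:prop1}.

By \eqref{eq:E}, $\one-WE$ is invertible. Substituting \eqref{eq:form} and \eqref{eq:E} in \eqref{eq:prop1},
\[
\bar p_1-P_1=S_1W^{-1}\bigl[(\one-WE)^{-1}-\one\bigr]S_1'=S_1E(\one-WE)^{-1}S_1' .
\]
If $\bar p_2-P_2$ is invertible, then $E^{-1}=S_2'(\bar p_2-P_2)^{-1}S_2$, and $E(\one-WE)^{-1}$ is the inverse of $E^{-1}-W$. This gives \eqref{eq:prop3}.
\end{proof}

The sign condition is also sufficient for existence. This is stated in a remark in \cite{Des}, and a version for constant coefficients is \cite[Theorem 3.11]{DZ}. Nothing above depends on it. We prove it for completeness, using the classical formula for the difference of two Riccati solutions \cite{Reid}.

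\begin{corollary}\label{cor:exist}
Assume \eqref{eq:assm} and controllability on $[t_1,t_2]$. If $\bar p_2$ is symmetric and $\bar p_2+I_{22}\prec0$, then the solution of \eqref{eq:dre} with value $\bar p_2$ at $t_2$ exists on $[t_1,t_2]$.
\end{corollary}

\begin{proof}
By \eqref{eq:E}, $E\prec W^{-1}$. For $t\in[t_1,t_2]$ let $W_t=Q_t-Q_2$. By \eqref{eq:bidre}, the matrix $N=W^{-1/2}W_tW^{-1/2}$ satisfies $0\preceq N\preceq\one$. Hence $N^2\preceq N$, that is, $W_tW^{-1}W_t\preceq W_t$. If $v=W_tEv$, then
\[
v'Ev=(Ev)'W_t(Ev)\ge(Ev)'W_tW^{-1}W_t(Ev)=v'W^{-1}v,
\]
which forces $v=0$. So $K_t=E(\one-W_tE)^{-1}$ is defined on $[t_1,t_2]$, and $-\dot K=KS'\Sigma SK$. Consequently $D=SKS'$ satisfies
\[
-\dot D=(A+\Sigma P)'D+D(A+\Sigma P)+D\Sigma D .
\]
Adding the equation for $P$ shows that $P+D$ solves \eqref{eq:dre}. It equals $\bar p_2$ at $t_2$, and it is symmetric by uniqueness.
\end{proof}

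\subsection{Algorithm}

For a controllable system, the procedure of \cite{Des} thus takes the following form.
\begin{enumerate}
\item Integrate \eqref{eq:bidre} backwards once, from data for which $P$ exists down to $t_1$. Form $W$ and the matrices \eqref{eq:form}.
\item Given $\bar p_2$, test whether $\bar p_2+I_{22}\prec0$. The solution extends to $t_1$ exactly when this holds.
\item Evaluate \eqref{eq:prop1}. On short intervals, where $W$ is small, \eqref{eq:prop2} avoids inverting it.
\end{enumerate}

\section{Conclusion}

The max-plus representation of \cite{Des} follows from the identity \eqref{eq:square}, used in two ways. With the parameter fixed and the control varying, it bounds the kernel. With the control fixed and the parameter varying, it locates the end point through \eqref{eq:key} and, under controllability, shows that $Q_{t_1}-Q_{t_2}\succ0$. The kernel \eqref{eq:form} and the propagation formulae \eqref{eq:prop1}--\eqref{eq:prop3} then come from optimizing quadratics on $\real^n$.

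\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:square}]
For $v\in\real^n$, the function $S_tv$ solves a homogeneous linear ODE. If it vanishes at some time, it vanishes at $T$, and so $v=0$. Hence $S_t$ is invertible.

Put $\pi=P\xi+Sz$, the gradient of $V_s^z$ at $\xi$. By \eqref{eq:bidre},
\begin{align*}
-(\partial_sV_s^z)(\xi)
&=\half\xi'(A'P+PA+C+P\Sigma P)\xi+\xi'(A+\Sigma P)'Sz+\half z'S'\Sigma Sz\\
&=\pi'A\xi+\half\xi'C\xi+\half|\sigma'\pi|^2 .
\end{align*}
Along \eqref{eq:dyn}, the function $s\mapsto V_s^z(\xi_s)$ is absolutely continuous, with derivative $(\partial_sV_s^z)(\xi)+\pi'(A\xi+\sigma u)$. Thus, almost everywhere,
\[
-\frac{d}{ds}V_s^z(\xi_s)
=\half\xi'C\xi+\half|\sigma'\pi|^2-\pi'\sigma u
=\half\xi'C\xi-\half|u|^2+\half|u-\sigma'\pi|^2 .
\]
Integration over $[t_1,t_2]$ gives \eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
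In an orthonormal eigenbasis of $M$, the function is $c+\sum_i(\half\lambda_iz_i^2+b_iz_i)$. It is bounded below only if, for each $i$, either $\lambda_i>0$ or $\lambda_i=b_i=0$. In that case $M\succeq0$ and every summand attains its minimum. The gradient $Mz+b$ vanishes at any minimizer.
\end{proof}

\end{document}
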